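# A short proof of the convergence rate of averaging strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parallel black box optimization, one evaluates a function at $\lambda$ random points and may return the average of the $\mu$ best. Meunier, Legheraba, Chevaleyre and Teytaud bounded the expected regret of this strategy for functions that are quadratic to leading order at their unique optimum. We give a short, elementary and self-contained proof of their theorem. It compares the $\mu$ best samples with the $\mu$ samples nearest to the optimum, and shows that the two sets differ only by exchanges within a thin shell. The bound is obtained for all $1\le\mu<\lambda$ and for any way of breaking ties.

## 1 Introduction

Suppose that a function $f$ has been evaluated at $\lambda$ independent uniform points of a ball in $\mathbb R^d$. Random search estimates the minimizer by the best of these points, and the averaging strategy estimates it by the mean of the $\mu$ best. The main theorem of Meunier, Legheraba, Chevaleyre and Teytaud [8] concerns functions that agree with a positive definite quadratic form up to an error of order $\alpha>2$ at the optimum. It bounds the expected regret of averaging by a constant times

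$$
\Big(\frac{\mu}{\lambda}\Big)^{2(\alpha-1)/d}+\frac1\mu\Big(\frac{\mu}{\lambda}\Big)^{2/d}.
$$

We prove this theorem without studying the distribution of the best samples. We work instead with the $\mu$ samples *nearest* to the optimum. These are uniform in a ball centered at the optimum, so the variance of their mean gives the second term. The best samples are obtained from the nearest ones by exchanging a few points close to the boundary of that ball, and counting the exchanges gives the first term.

### 1.1 Related work

**1.1.1 Averaging the best samples.** The estimator appears in statistics as a way to locate the peak of a regression function [2]. Meunier, Chevaleyre, Rapin, Royer and Teytaud [7] analyzed it on the sphere function by conditioning on the $(\mu+1)$-th value. Our treatment of the mean of the nearest samples is their argument.

The closest work is [8], which contains the only earlier proof of the theorem that we know of. We take two ideas from it: $f$ lies between two multiples of the squared distance to the optimum, and the asymmetry of $f$ matters only in a thin shell. None of its lemmas is assumed.

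**1.1.2 Weighted averages and quadratic models.** Dragomir, Portier and Priser [3] obtain a mean squared error of order $\lambda^{-4/(d+2)}$ on $C^4$ functions, which is the rate of [8] for $\alpha=3$. Their estimator is different, since it gives exponential weights to all the samples. Gissler [4] couples an evolution strategy with its counterpart on the quadratic model of $f$. This is close in spirit to our comparison, but its purpose is the linear convergence of an iterative algorithm.

**1.1.3 Nearest neighbors.** We use two classical facts about nearest neighbors: their conditional law given the next distance [5], and the order of the moments of that distance (see [1] and [6, Lemma 3]). Each is proved below in a few lines.

### 1.2 Outline

Section 2 gives the assumption and the notation. Section 3 contains two technical lemmas. Section 4 presents the exchange argument and deduces the theorem. Section 5 records the wider setting in which the same proof applies.

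## 2 Nearly quadratic functions

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$ and $B(0,t)$ for the closed ball of radius $t$ centered at $0$. The assumption is that of [8].

**Assumption 1.** *The function $f:B(0,r)\to\mathbb R$ is continuous and has a unique minimizer $x^\star$, with $\|x^\star\|<r$ and $f(x^\star)=0$. There are a symmetric positive definite matrix $\mathbf H$ and constants $\alpha>2$ and $M>0$ such that, with $\|z\|_{\mathbf H}^2=z^T\mathbf Hz$,*

$$
\big|f(x)-\|x-x^\star\|_{\mathbf H}^2\big|\le M\|x-x^\star\|_{\mathbf H}^{\alpha}\qquad\text{for all }x\in B(0,r).
$$

Let $1\le\mu<\lambda$ be integers, and let $X_1,\dots,X_\lambda$ be independent and uniform on the domain of $f$. Let $I$ be the set of indices of the $\mu$ best samples, with ties broken arbitrarily. Thus $|I|=\mu$, and $f(X_i)\le f(X_j)$ whenever $i\in I$ and $j\notin I$. The quantity to bound is the expected regret $\mathbb E[f(\bar X_{(\mu)})]$, where

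$$
\bar X_{(\mu)}=\frac1\mu\sum_{i\in I}X_i .
$$

The affine change of variables $x\mapsto\mathbf H^{1/2}(x-x^\star)$ preserves uniform sampling and commutes with averaging, so it leaves the regret unchanged. We use these coordinates from now on. The domain is then a compact convex set $K$ with $0$ in its interior, $f$ is continuous on $K$ and positive on $K\setminus\{0\}$, and

$$
\big|f(x)-\|x\|^2\big|\le M\|x\|^\alpha\qquad\text{for all }x\in K. \tag{1}
$$

**Definition 1.** Let $R$ be the $(\mu+1)$-th smallest of the norms $\|X_1\|,\dots,\|X_\lambda\|$, which are almost surely distinct. The index set of the $\mu$ nearest samples, and their mean, are

$$
J=\{j:\|X_j\|<R\},\qquad \bar Y=\frac1\mu\sum_{j\in J}X_j .
$$

**Remark 1 (Can ties occur?).** Assumption 1 allows $f$ to be constant on a set of positive volume, so the values $f(X_i)$ may be tied with positive probability. Since we condition on distances rather than on values of $f$, this case needs no separate treatment.

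## 3 Technical lemmas

The first lemma says that a better point cannot be much farther from the optimum.

**Lemma 1.** *There are constants $l,L,A>0$ such that, for all $x,y\in K$, we have $l\|x\|^2\le f(x)\le L\|x\|^2$ and*

$$
f(x)\le f(y)\ \Longrightarrow\ \|x\|\le\|y\|+A\|y\|^{\alpha-1}. \tag{2}
$$

*Proof.* By (1), the ratio $f(x)/\|x\|^2$ extends continuously to $0$ with value $1$. It is then continuous and positive on the compact set $K$, which gives $l$ and $L$.

If $f(x)\le f(y)$, then $\|x\|^2\le (L/l)\|y\|^2$. With $A=M\big(1+(L/l)^{\alpha/2}\big)$, inequality (1) yields

$$
\|x\|^2\le\|y\|^2+M\|y\|^\alpha+M\|x\|^\alpha\le\|y\|^2\big(1+A\|y\|^{\alpha-2}\big).
$$

Take square roots and use $\sqrt{1+u}\le1+u$. ∎

Increasing $A$ preserves (2). As $0$ is interior to $K$, we may therefore fix $A$ so large that

$$
At^{\alpha-2}\le1\ \Longrightarrow\ B(0,t)\subset K. \tag{3}
$$

The second lemma says that $R$ is at most of order $(\mu/\lambda)^{1/d}$.

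**Lemma 2.** *For each $s>0$ there is a constant $c_s$, independent of $\lambda$ and $\mu$, such that $\mathbb E[R^s]\le c_s(\mu/\lambda)^{s/d}$.*

*Proof.* Let $D=\max_{x\in K}\|x\|$ and $0<p\le1$. The set $p^{1/d}K$ lies in $K\cap B(0,Dp^{1/d})$, and the number $Z$ of samples it contains is binomial with parameters $(\lambda,p)$. By Markov's inequality,

$$
\mathbb P\big[(R/D)^d>p\big]\le\mathbb P[Z\le\mu]\le2^\mu\,\mathbb E\big[2^{-Z}\big]=2^\mu(1-p/2)^\lambda\le e^{\mu-\lambda p/2}.
$$

For $p>1$ the probability on the left is zero. Taking $p=w\mu/\lambda$, we see that $W=(\lambda/\mu)(R/D)^d$ satisfies $\mathbb P[W>w]\le e^{1-w/2}$ for all $w\ge2$. Hence $\mathbb E[W^{s/d}]$ is bounded independently of $\lambda$ and $\mu$. ∎

## 4 Convergence rate of the $\mu$-best average

We first bound the error conditionally on $R$.

**Lemma 3.** *Let $\delta=AR^{\alpha-2}$. Then, almost surely,*

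$$
\mathbb E\big[\|\bar X_{(\mu)}\|^2\,\big|\,R\big]\le20R^2\Big(\frac1\mu+d^2\delta^2\Big).
$$

*Proof.* Let $N$ be the number of $j\in J$ with $\|X_j\|\ge(1-\delta)R$.

*The exchange.* Since $|I|=|J|$, we can pair the indices $i\in I\setminus J$ with the indices $j\in J\setminus I$. In each pair $f(X_i)\le f(X_j)$ and $\|X_j\|<R\le\|X_i\|$, so (2) gives

$$
R\le\|X_i\|\le\|X_j\|+\delta R\le(1+\delta)R .
$$

Thus $j$ is counted by $N$, and $\|X_i-X_j\|\le(2+\delta)R$. Summing over the pairs,

$$
\|\bar X_{(\mu)}-\bar Y\|\le(2+\delta)R\,\frac N\mu. \tag{4}
$$

If $\delta>1$, this gives $\|\bar X_{(\mu)}\|\le(3+\delta)R\le4\delta R$, which proves the bound. Suppose now that $\delta\le1$, so that $B(0,R)\subset K$ by (3).

*The nearest samples.* Fix a set $J_0$ of $\mu$ indices, fix the samples outside $J_0$, and let $t$ be their smallest norm. The event $J=J_0$ says exactly that $\|X_j\|<t$ for every $j\in J_0$, and on this event $R=t$. So, given $R$, the $\mu$ nearest samples (listed by index) are independent and uniform on $B(0,R)$.

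In particular they are centered, and $N$ is binomial with parameters $\mu$ and $1-(1-\delta)^d\le d\delta$. Therefore

$$
\mathbb E\big[\|\bar Y\|^2\,\big|\,R\big]\le\frac{R^2}\mu,\qquad
\mathbb E\big[(N/\mu)^2\,\big|\,R\big]\le\frac1\mu+d^2\delta^2 .
$$

By (4), $\|\bar X_{(\mu)}\|^2\le2\|\bar Y\|^2+18R^2(N/\mu)^2$, and the lemma follows. ∎

Integrating over $R$ gives the main result. It contains Theorem 1 of [8], which states the first bound for sequences $\mu_\lambda\to\infty$ and for $\lambda$ large enough.

**Theorem 1.** *Under Assumption 1, there are constants $C,C'>0$ such that, for all integers $1\le\mu<\lambda$,*

$$
\mathbb E\big[f(\bar X_{(\mu)})\big]\le C\,\frac{\mu^{2(\alpha-1)/d}}{\lambda^{2(\alpha-1)/d}}+C'\,\frac{\mu^{2/d-1}}{\lambda^{2/d}} .
$$

*Consequently, if $\mu_\lambda\sim C''\lambda^{\frac{2(\alpha-2)}{d+2(\alpha-2)}}$ with $C''>0$, there is a constant $C'''$, independent of $\lambda$, such that*

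$$
\mathbb E\big[f(\bar X_{(\mu_\lambda)})\big]\le C'''\lambda^{-\frac{2(\alpha-1)}{d+2(\alpha-2)}} .
$$

*Proof.* The point $\bar X_{(\mu)}$ lies in $K$ by convexity. Lemmas 1 and 3 give

$$
\mathbb E\big[f(\bar X_{(\mu)})\big]\le L\,\mathbb E\big[\|\bar X_{(\mu)}\|^2\big]\le20L\Big(d^2A^2\,\mathbb E\big[R^{2(\alpha-1)}\big]+\frac{\mathbb E[R^2]}{\mu}\Big),
$$

and Lemma 2 yields the first bound.

For the second, put $q=d+2(\alpha-2)$. Then $(\mu_\lambda/\lambda)^{1/d}=O(\lambda^{-1/q})$ and $1/\mu_\lambda=O(\lambda^{-2(\alpha-2)/q})$, so both terms are $O(\lambda^{-2(\alpha-1)/q})$. ∎

We add two remarks, neither of which is needed for the proof.

**Remark 2 (Comparison with random search).** Let $\kappa=\operatorname{vol}B(0,1)/\operatorname{vol}K$ and $t=(2\kappa\lambda)^{-1/d}$. By a union bound, $B(0,t)$ contains no sample with probability at least $1/2$. The expected regret of random search is therefore at least $lt^2/2$. Together with the case $\mu=1$ of Theorem 1, this shows that its order is exactly $\lambda^{-2/d}$. We recover the conclusion of [8] that averaging is strictly faster when $d>2$.

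**Remark 3 (Comparison with the proof in [8]).** The original proof conditions on the $(\mu+1)$-th value of $f$, which creates two tasks.

- The first is to locate the centroid of a sublevel set. This is done by inverting functions of the form $u^2\pm cu^\alpha$, expanding the inverses, and estimating volumes and integrals between two ellipsoids. Here the pointwise inequality (4) and the second moment of a binomial variable replace that analysis.
- The second is to bound the moments of the $(\mu+1)$-th value. This is done by combining an upper bound and a conditional lower bound for random search, both obtained through Gamma functions and Stirling's formula. Here it takes one application of Markov's inequality.

## 5 Wider classes of functions

Lemmas 2 and 3 involve $f$ only through the implication (2). Let $K$ be any compact convex set with $0$ in its interior, and let $f:K\to\mathbb R$ be any measurable function satisfying (2) for some $A>0$ and $\alpha>2$. Then $\mathbb E[\|\bar X_{(\mu)}\|^2]$ obeys the bounds of Theorem 1, with the same proof.

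Condition (2) depends only on how $f$ ranks points. It is therefore preserved under composition with a strictly increasing function, which gives the invariance noted in [8, Section 6.1].

## 6 Conclusion

The convergence rate of averaging follows from one deterministic observation: the best samples and the nearest samples differ only in a thin shell. The rest of the proof concerns uniform points in a ball and binomial variables. This gives the theorem of [8] for every $1\le\mu<\lambda$ and every tie-breaking rule.

### Further work

We have not addressed the optimality of the rate, a question raised in [8]. It would also be natural to try the exchange argument with rank-dependent weights and with Gaussian sampling.
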